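\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\cod}{\mathsf{cod}}

\title{Category-theoretical Unsatisfiability in the Description Logic $\ALC$:
A Short Proof of Le Duc's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Le Duc gave the description logic $\ALC$ a semantics in terms of objects and
arrows. He proved that a concept $C$ is unsatisfiable with respect to a general
TBox exactly when an arrow $C\to\bot$ can be derived, using his rules and the
auxiliary role objects introduced in his proof. That proof translates a run of a
tableau algorithm into arrows. We give a short direct proof: if $C\to\bot$ cannot
be derived, then the non-initial objects that decide a certain finite set of
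concepts are themselves the elements of a model. The argument uses no tableaux,
normal forms or ultrafilters. It does not use the distributivity rule either, so
the theorem remains true without that rule.
\end{abstract}

\section{Introduction}\label{sec:intro}

Description Logics \cite{handbook} normally interpret concepts as sets and roles
as binary relations. For $\ALC$ with general TBoxes, Le Duc \cite{leduc} proposed
an alternative in which concepts and roles are objects of two categories, and each
constructor is governed by rules that produce arrows. His main result
\cite[Theorem~2]{leduc} is that a concept $C$ is unsatisfiable in the usual sense
iff an arrow $C\to\bot$ is produced. The hard part is to find this arrow. He runs
a tableau algorithm with blocking and a fixed order of rules, obtains a tree of
completion trees, and carries the clashes back through both levels of trees.

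Brieulle et al.\ \cite{blv} used this semantics to define a sublogic of $\ALC$.
Le Duc and Brieulle \cite{lb} proved an analogous equivalence for the larger logic
$\mathcal{SH}$, again by transferring information out of a structure built by a
non-deterministic algorithm. Another route is suggested by the correspondence of
$\ALC$ with modal logic \cite{schild} and with Boolean algebras with operators
(see \cite{sofronie}). One could show that the concept objects form a Boolean
algebra on which each $\exists R$ preserves finite joins, and then invoke the
ultrafilter representation theorem of J\'onsson and Tarski \cite{jt}.

Our proof needs neither an algorithm nor these two algebraic steps. When there is
no arrow $C\to\bot$, we take suitable \emph{objects} as individuals, and read an
arrow $X\to D$ as ``$X$ belongs to $D$''. Five elementary facts about arrows and
one induction on concepts show that this gives a model.

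\begin{example}\label{ex:intro}
The proof uses only two facts about roles. First, $X\to\bot$ implies
$\exists R.X\to\bot$. Second, arrows $Z\to\exists R.X$ and $Z\to\neg\exists R.Y$
give $Z\to\exists R.(X\sqcap\neg Y)$. Consider the unsatisfiable concept
\[
C_1=(\exists R.\top\sqcap\neg\exists R.A)\sqcap\neg\exists R.\neg A .
\]
Two uses of the second fact give
$C_1\to\exists R.((\top\sqcap\neg A)\sqcap\neg\neg A)$. The filler has an arrow to
$\bot$, so $C_1\to\bot$ by the first fact. If we start instead from an object with
no arrow to $\bot$, the same computation yields a filler with no arrow to $\bot$.
This filler supplies the successor that a model needs.
\end{example}

The ideas behind the construction are classical. It is a variant of the canonical
model of modal logic \cite{brv}, relativized to finitely many formulas as in Kozen
and Parikh \cite{kp}, and its roles are defined as in the largest filtration
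\cite{brv}. Frink \cite{frink} showed how to represent a Boolean algebra by sets
of ``points'' without assuming distributivity, and we borrow his word. Our
contribution is to run this method directly on Le Duc's rules, with single objects
in place of maximal consistent sets, so that no propositional calculus has to be
developed first.

Section~\ref{sec:set} fixes notation. Section~\ref{sec:cat} states the rules and
proves the theorem, without relying on any cited result. It ends with two
complements: the distributivity rule can be omitted, whereas the auxiliary role
objects cannot.

\section{Syntax and set-theoretical semantics}\label{sec:set}

\begin{definition}[Concepts and models]\label{def:alc}
Let $A$ range over concept names and $R$ over role names. The
\emph{$\ALC$ concepts} are given by
\[
C,D::=A\mid\top\mid\bot\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid
\exists R.C\mid\forall R.C .
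\]
An \emph{ontology} (or general TBox) $\Ont$ is a finite set of axioms
$E\sqsubseteq F$ between concepts. An \emph{interpretation} $\Int$ has a non-empty
domain $\Delta$, sets $A^\Int\subseteq\Delta$ and relations
$R^\Int\subseteq\Delta\times\Delta$. It reads $\top,\bot,\neg,\sqcap,\sqcup$ as
$\Delta$, $\emptyset$, complement, intersection and union, and
\begin{align*}
(\exists R.C)^\Int&=\{x\mid y\in C^\Int\text{ for some $y$ with }
  \langle x,y\rangle\in R^\Int\},\\
(\forall R.C)^\Int&=\{x\mid y\in C^\Int\text{ for all $y$ with }
  \langle x,y\rangle\in R^\Int\}.
\end{align*}
It is a \emph{model} of $\Ont$ if $E^\Int\subseteq F^\Int$ for every axiom
$E\sqsubseteq F$ of $\Ont$. We write $\Ont\models C\sqsubseteq D$ if
$C^\Int\subseteq D^\Int$ in every model of $\Ont$, and call $C$
\emph{set-theoretically unsatisfiable} with respect to $\Ont$ if
$\Ont\models C\sqsubseteq\bot$.
\end{definition}

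\section{Category-theoretical semantics}\label{sec:cat}

We first collect the rules of \cite{leduc} in one definition. Only the existence
of arrows matters, so the categories are treated as preorders. We write
$X\leftrightarrows Y$ when there are arrows both ways, and $X\nrightarrow Y$ when
there is no arrow from $X$ to $Y$.

\begin{definition}[Ontology categories]\label{def:cat}
\emph{Concept objects} $X,Y,Z$ and \emph{role objects} $P,Q$ are the terms
\begin{align*}
X,Y&::=A\mid\top\mid\bot\mid\neg X\mid X\sqcap Y\mid X\sqcup Y\mid
  \exists R.X\mid\forall R.X\mid\dom(P)\mid\cod(P),\\
P&::=R\mid R_\top\mid R_\bot\mid R_{(\exists R.X)}\mid R_{X,Y},
\end{align*}
where $\dom(R_\top),\cod(R_\top)$ stand for $\top$, and
$\dom(R_\bot),\cod(R_\bot)$ stand for $\bot$. The \emph{rules} for an ontology
$\Ont$ are identity, composition, and the following.
\begin{align}
&\bot\to X\to\top,\qquad R_\bot\to P\to R_\top \label{r:bounds}\\
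&P\to Q\ \Longrightarrow\ \dom(P)\to\dom(Q)\text{ and }\cod(P)\to\cod(Q)
  \label{r:functor}\\
&\dom(P)\to\bot\text{ or }\cod(P)\to\bot\ \Longrightarrow\ P\to R_\bot
  \label{r:empty}\\
&\top\to\neg E\sqcup F\quad\text{for each axiom $E\sqsubseteq F$ of $\Ont$}
  \label{r:axiom}\\
&X\to X\sqcup Y,\ \ Y\to X\sqcup Y;\qquad
  X\to Z,\ Y\to Z\ \Longrightarrow\ X\sqcup Y\to Z \label{r:or}\\
&X\sqcap Y\to X,\ \ X\sqcap Y\to Y;\qquad
  Z\to X,\ Z\to Y\ \Longrightarrow\ Z\to X\sqcap Y \label{r:and}\\
&X\sqcap(Y\sqcup Z)\to(X\sqcap Y)\sqcup(X\sqcap Z) \label{r:dist}\\
&X\sqcap\neg X\to\bot;\qquad X\sqcap Z\to\bot\ \Longrightarrow\ Z\to\neg X
  \label{r:negbot}\\
&\top\to X\sqcup\neg X;\qquad \top\to X\sqcup Z\ \Longrightarrow\ \neg X\to Z
  \label{r:negtop}\\
&R_{(\exists R.X)}\to R,\quad \cod(R_{(\exists R.X)})\to X,\quad
  \dom(R_{(\exists R.X)})\leftrightarrows\exists R.X \label{r:ex1}\\
&P\to R,\ \cod(P)\to X\ \Longrightarrow\ \dom(P)\to\dom(R_{(\exists R.X)})
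  \label{r:ex2}\\
&\forall R.X\leftrightarrows\neg\exists R.\neg X \label{r:all1}\\
&P\to R,\ \dom(P)\to\forall R.X\ \Longrightarrow\ \cod(P)\to X \label{r:all2}\\
&R_{X,Y}\to R_{(\exists R.X)},\qquad
  \dom(R_{X,Y})\leftrightarrows\exists R.X\sqcap\forall R.Y \label{r:aux}
\end{align}
Given a concept $C_0$, choose a set of objects that is closed under $\dom$ and
$\cod$ and contains the names, $\top,\bot,R_\top,R_\bot$, $C_0$ and the concepts in
(\ref{r:axiom}). Its concept objects and its role objects, with the arrows
derivable by the rules within this set, form a pair of \emph{ontology categories}
for $C_0$ and $\Ont$.
\end{definition}

Rules (\ref{r:bounds})--(\ref{r:all2}) are Definitions~2--8 of \cite{leduc}. We
have also made explicit two conventions that \cite{leduc} uses outside its
numbered definitions.
\begin{itemize}
\item Objects may be added, but arrows must be derived. This is stipulated just
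before Theorem~1 there. Otherwise one could add $C_0\to\bot$ for any $C_0$.
\item The auxiliary role objects $R_{X,Y}$ are available. They are introduced,
with exactly the arrows (\ref{r:aux}), in the proof of Lemma~8 there, on which the
tableau argument depends. Proposition~\ref{prop:aux} shows that the theorem fails
without them.
\end{itemize}

Choosing all objects gives the \emph{largest} ontology categories of $\Ont$. They
do not depend on $C_0$, and they contain the arrows of every other choice. From now
on, arrows are taken in these largest categories.

\begin{theorem}[Arrows give inclusions]\label{thm:sound}
Let $C,D$ be $\ALC$ concepts. If $C\to D$, then $\Ont\models C\sqsubseteq D$.
\end{theorem}

\begin{proof}
Extend a model $\Int$ of $\Ont$ to all objects by recursion. Read the concept
constructors as in Definition~\ref{def:alc}, read $\dom$ and $\cod$ as the first
and second projections of a relation, and put
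\begin{align*}
R_\top^\Int&=\Delta\times\Delta, &
R_{(\exists R.X)}^\Int&=R^\Int\cap(\Delta\times X^\Int),\\
R_\bot^\Int&=\emptyset, &
R_{X,Y}^\Int&=R^\Int\cap((\forall R.Y)^\Int\times X^\Int).
\end{align*}
It suffices to check that every rule is true when $\to$ is read as inclusion.
Identity, composition, (\ref{r:bounds})--(\ref{r:empty}) and
(\ref{r:or})--(\ref{r:negtop}) are elementary facts about sets and projections.
Rule (\ref{r:axiom}) holds because $\Int$ is a model, and (\ref{r:ex1}),
(\ref{r:all1}) and (\ref{r:aux}) hold by the definitions. The premises of
(\ref{r:ex2}) say that $P^\Int\subseteq R_{(\exists R.X)}^\Int$, and its conclusion
follows by projection. Under the premises of (\ref{r:all2}), each
$\langle x,y\rangle\in P^\Int$ lies in $R^\Int$ and has $x\in(\forall R.X)^\Int$,
so $y\in X^\Int$. \qed
\end{proof}

\begin{definition}\label{def:unsat}
A concept $C_0$ is \emph{category-theoretically unsatisfiable} with respect to
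$\Ont$ if some ontology category for $C_0$ and $\Ont$ has an arrow $C_0\to\bot$;
equivalently, if the largest one has such an arrow.
\end{definition}

\begin{theorem}[Le Duc]\label{thm:main}
Let $\Ont$ be an $\ALC$ ontology and $C_0$ an $\ALC$ concept. With respect to
$\Ont$, the concept $C_0$ is category-theoretically unsatisfiable
(Definitions~\ref{def:cat} and~\ref{def:unsat}) iff it is set-theoretically
unsatisfiable.
\end{theorem}

The proof rests on three lemmas. We use identity, composition and Rules
(\ref{r:bounds}), (\ref{r:or}) and (\ref{r:and}) without comment.

\begin{lemma}\label{lem:arrows}
For all concept objects $X,Y,Z$ and every role name $R$:
\begin{enumerate}
\item[(a)] if $Z\to X$ and $Z\to\neg X$, then $Z\to\bot$;
\item[(b)] if $X\to\neg Y$, then $Y\to\neg X$;
\item[(c)] $\neg\neg X\to X$;
\item[(d)] if $X\to\bot$, then $\exists R.X\to\bot$;
\item[(e)] if $Z\to\exists R.X$ and $Z\to\neg\exists R.Y$, then
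$Z\to\exists R.(X\sqcap\neg Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $Z\to X\sqcap\neg X\to\bot$ by (\ref{r:negbot}).

(b) The object $X\sqcap Y$ has arrows to $Y$ and $\neg Y$, hence to $\bot$. Apply
(\ref{r:negbot}).

(c) Apply (\ref{r:negtop}) to $\top\to X\sqcup\neg X\to\neg X\sqcup X$.

(d) Let $P=R_{(\exists R.X)}$. Then $\cod(P)\to X\to\bot$ by (\ref{r:ex1}), so
$P\to R_\bot$ by (\ref{r:empty}). Hence $\exists R.X\to\dom(P)\to\bot$ by
(\ref{r:ex1}) and (\ref{r:functor}).

(e) Let $Q=R_{(\exists R.\neg\neg Y)}$. By (\ref{r:ex1}) and (c), we have $Q\to R$
and $\cod(Q)\to Y$. So (\ref{r:ex1}), (\ref{r:ex2}) and (b) give
\[
\exists R.\neg\neg Y\to\dom(Q)\to\exists R.Y\to\neg Z .
\]
By (b) and (\ref{r:all1}), $Z\to\neg\exists R.\neg\neg Y\to\forall R.\neg Y$.
Now let $P=R_{X,\neg Y}$. By (\ref{r:aux}) and (\ref{r:ex1}),
\[
P\to R_{(\exists R.X)}\to R
\qquad\text{and}\qquad
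Z\to\dom(P)\to\forall R.\neg Y .
\]
Thus $\cod(P)\to X$ by (\ref{r:functor}) and (\ref{r:ex1}), and $\cod(P)\to\neg Y$
by (\ref{r:all2}). Therefore $\cod(P)\to X\sqcap\neg Y$, and (\ref{r:ex2}) and
(\ref{r:ex1}) give $Z\to\dom(P)\to\exists R.(X\sqcap\neg Y)$. \qed
\end{proof}

Take all subconcepts of $C_0$ and of the concepts $\neg E\sqcup F$ in
(\ref{r:axiom}), including these concepts themselves. For each $\forall R.D$ among
them, add $\neg D$, $\exists R.\neg D$ and $\neg\exists R.\neg D$. The resulting
set $\Sigma$ is finite and closed under subconcepts.

A concept object $X$ \emph{decides} $D$ if $X\to D$ or $X\to\neg D$. We call $X$ a
\emph{point} if $X\nrightarrow\bot$ and $X$ decides every member of $\Sigma$. By
Lemma~\ref{lem:arrows}(a),
\begin{equation}\label{eq:point}
X\to\neg D\iff X\nrightarrow D
\qquad\text{for every point $X$ and every $D\in\Sigma$.}
\end{equation}

\begin{lemma}\label{lem:point}
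If $Z\nrightarrow\bot$, then there is a point $X$ with $X\to Z$.
\end{lemma}

\begin{proof}
Start with $X=Z$ and treat each $D\in\Sigma$ in turn. If $D\sqcap X\to\bot$, then
$X\to\neg D$ by (\ref{r:negbot}), and we keep $X$. Otherwise we replace $X$ by
$D\sqcap X$. In both cases the new object decides $D$ and has no arrow to $\bot$.
It has an arrow to the old object, so it keeps the earlier decisions and the arrow
to $Z$. \qed
\end{proof}

Suppose that a point exists. Let $\Int$ be the interpretation whose domain is the
set of points, with
\begin{align*}
X\in A^\Int&\iff X\to A,\\
\langle X,Y\rangle\in R^\Int&\iff
\text{for all $\exists R.E\in\Sigma$, \ $Y\to E$ implies $X\to\exists R.E$.}
\end{align*}

\begin{lemma}\label{lem:truth}
For every $C\in\Sigma$ and every point $X$, we have $X\in C^\Int$ iff $X\to C$.
\end{lemma}

\begin{proof}
We use induction on $C$. The claim is immediate for names, $\top$ and $\bot$. The
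step for conjunction is (\ref{r:and}), and the step for negation is
(\ref{eq:point}).

\smallskip\noindent
\emph{Case $C=D\sqcup E$.} By Lemma~\ref{lem:arrows}(b),
\begin{align*}
X\to\neg(D\sqcup E)&\iff D\sqcup E\to\neg X\\
&\iff D\to\neg X\text{ and }E\to\neg X\\
&\iff X\to\neg D\text{ and }X\to\neg E .
\end{align*}
By (\ref{eq:point}), this says that $X\to D\sqcup E$ iff $X\to D$ or $X\to E$. Now
apply the induction hypothesis.

\smallskip\noindent
\emph{Case $C=\exists R.D$.} If $\langle X,Y\rangle\in R^\Int$ and $Y\in D^\Int$,
then $Y\to D$ by induction, so $X\to\exists R.D$ by the definition of $R^\Int$.

Conversely, let $X\to\exists R.D$. List as $E_1,\dots,E_n$ ($n\geq0$) the concepts
$E$ such that $\exists R.E\in\Sigma$ and $X\nrightarrow\exists R.E$. Then
$X\to\neg\exists R.E_i$ for each $i$ by (\ref{eq:point}), and $n$ applications of
Lemma~\ref{lem:arrows}(e) give
\[
X\to\exists R.Z,\qquad\text{where }
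Z=(\cdots(D\sqcap\neg E_1)\sqcap\cdots)\sqcap\neg E_n .
\]
Since $X\nrightarrow\bot$, Lemma~\ref{lem:arrows}(d) gives $Z\nrightarrow\bot$. By
Lemma~\ref{lem:point}, there is a point $Y$ with $Y\to Z$. By (\ref{eq:point}),
$Y\nrightarrow E_i$ for each $i$, which means that $\langle X,Y\rangle\in R^\Int$.
Also $Y\to D$, so $Y\in D^\Int$ by induction. Hence $X\in(\exists R.D)^\Int$.

\smallskip\noindent
\emph{Case $C=\forall R.D$.} The steps for $\neg$ and $\exists$ carry the claim
from $D$ successively to $\neg D$, $\exists R.\neg D$ and $\neg\exists R.\neg D$,
all of which lie in $\Sigma$. The last concept has the same interpretation as $C$,
and is isomorphic to $C$ by (\ref{r:all1}). \qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
If $C_0\to\bot$, then $\Ont\models C_0\sqsubseteq\bot$ by Theorem~\ref{thm:sound}.
Suppose that $C_0\nrightarrow\bot$. Lemma~\ref{lem:point} gives a point $X_0$ with
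$X_0\to C_0$. So $\Int$ is defined, and $X_0\in C_0^\Int$ by
Lemma~\ref{lem:truth}. For each axiom $E\sqsubseteq F$, every point $X$ has arrows
$X\to\top\to\neg E\sqcup F$ by (\ref{r:axiom}), and so lies in
$(\neg E\sqcup F)^\Int$ by the same lemma. Hence $\Int$ is a model of $\Ont$ in
which $C_0$ is non-empty. \qed

\medskip
The two remaining statements are not needed for the theorem. They concern the role
of Rules (\ref{r:dist}) and (\ref{r:aux}).

\begin{corollary}\label{cor:sub}
For $\ALC$ concepts $C,D$, we have $\Ont\models C\sqsubseteq D$ iff $C\to D$ in
the largest ontology category of $\Ont$. Both this equivalence and
Theorem~\ref{thm:main} remain true if the distributivity rule (\ref{r:dist}) is
deleted from Definition~\ref{def:cat}.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:sound}. If $\Ont\models C\sqsubseteq D$, then
$\neg D\sqcap C\to\bot$ by Theorem~\ref{thm:main}, so $C\to\neg\neg D\to D$ by
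(\ref{r:negbot}) and Lemma~\ref{lem:arrows}(c). No arrow in our proofs was obtained
from (\ref{r:dist}), so they apply unchanged to the remaining rules. \qed
\end{proof}

This does not conflict with \cite[Example~2]{leduc}, which shows that
distributivity does not follow from (\ref{r:or}) and (\ref{r:and}) alone. The
corollary also uses the negation rules and the freedom to add objects.

\begin{proposition}\label{prop:aux}
If the objects $R_{X,Y}$ and Rule (\ref{r:aux}) are deleted from
Definition~\ref{def:cat}, then for $\Ont=\emptyset$ there is no arrow from the
unsatisfiable concept $C_1$ of Example~\ref{ex:intro} to $\bot$.
\end{proposition}

\begin{proof}
Let $U=\{1,2\}$, and define a monotone map on its subsets by
$f(\emptyset)=\emptyset$, $f(\{1\})=f(\{2\})=\{1\}$ and $f(U)=U$. We assign a subset
of $U$ to every concept object and role object. Concept names get $\{1\}$, role
names and $R_\top$ get $U$, and $R_\bot$ gets $\emptyset$. The symbols
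$\top,\bot,\neg,\sqcap,\sqcup$ have their usual meaning in $U$, and
\begin{gather*}
[\exists R.X]=f([X]),\qquad
[\forall R.X]=U\setminus f(U\setminus[X]),\qquad
[R_{(\exists R.X)}]=[X],\\
[\dom(P)]=f([P]),\qquad [\cod(P)]=[P].
\end{gather*}
Read $\to$ as inclusion. Rules (\ref{r:functor}) and (\ref{r:ex2}) hold because $f$
is monotone, and (\ref{r:empty}) holds because only $\emptyset$ is sent to
$\emptyset$. The second premise of (\ref{r:all2}) says that $f([P])$ and
$f(U\setminus[X])$ are disjoint. The image of every non-empty set contains $1$, so
$[P]=\emptyset$ or $[X]=U$, and the conclusion follows. The other rules are
immediate. Thus every derivable arrow gives an inclusion. But $[C_1]=\{2\}$ and
$[\bot]=\emptyset$. \qed
\end{proof}

\section{Conclusion and Future Work}

Le Duc's theorem for $\ALC$ with general TBoxes holds because the largest ontology
category already contains the individuals of a model: they are its points, and
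membership is the existence of an arrow. The same proof characterizes subsumption
between concepts and dispenses with the distributivity rule. We have not treated
role inclusions, transitive roles or assertions. It would be natural to try the
construction on the semantics of $\mathcal{SH}$ given in \cite{lb}.

\end{document}
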